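\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\BB}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\AND}{\quad\mathrm{and}\quad}

\begin{document}

\title{Spectral radius, $R$-transform \\ and the moment problem for symmetric tensors}
\author{Claude}
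\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moments of a real symmetric tensor of order $p$ and dimension $N$ are the sums of its connected rooted trace invariants. They are the quantities on which the tensorial free convolution acts. First, we prove that the first $N$ moments determine the injective norm up to a factor depending only on $p$. Next, for tensors with bounded rescaled injective norm, we show that the spherical integral has no zero in a disc independent of $N$, and that it gives the tensorial $R$-transform when the moments converge. Finally, for $p\geq 3$, we find all the limits of the moments of such tensors. Apart from the multiples of the identity, they are exactly the exponentially bounded real sequences with $m_2>\frac p2 m_1^2$, whose odd terms vanish if $p$ is odd. No other positivity constraint exists.
\end{abstract}

\section{Introduction}

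The free convolution of Voiculescu \cite{Voi} can be defined by a rule on formal power series. Three classical facts make this rule a tool for the analysis of large matrices. The growth of the moments of a symmetric matrix gives its operator norm. The $R$-transform is an analytic function, which can be read from a spherical integral \cite{GM}. The limits of the moments of matrices with bounded norm are exactly the moment sequences of compactly supported probability measures.

For a symmetric tensor, Gurau \cite{Gur} introduced moments which sum all the connected trace invariants of a given size, and found their limit in the Gaussian case. Bonnin proved that this limit is universal \cite{BonW}. Building on the freeness of Bonnin and Bordenave \cite{BB}, he then defined free cumulants, an $R$-transform and a free convolution $\oplus_p$ for these moments \cite{Bon}. This convolution is algebraic: it acts on all exponentially bounded sequences, whether or not they come from tensors.

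To our knowledge, none of the three facts had an analogue in order $p\geq3$. Gurau \cite[Section 1]{Gur} hoped for a link between his moment series and the largest eigenvalue, but observed that at finite $N$ it is hidden by the superexponential number of invariants. The link with eigenvalues is also left open in \cite{BonW}. Exponential boundedness is a hypothesis in \cite{Bon}. As for positivity, Jerdee, Kunisky and Moore \cite{JKM} found a tensor of order $3$ with a negative fourth moment, and asked for the situation to be clarified.

In this paper we find the three analogues. Our contributions are as follows.
\begin{itemize}
\item[-] We prove a spectral radius formula: the first $N$ moments give the injective norm, up to a factor independent of the dimension $N$.
\item[-] We locate the first complex zero of the spherical integral of any tensor, again up to such a factor. This gives an analytic meaning to the $R$-transform of \cite{Bon}.
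\item[-] We solve the moment problem for sequences of tensors of order $p\geq 3$ with bounded rescaled norm. The answer is entirely different from the one for matrices.
\end{itemize}
We first fix the notation. All tensors are real and symmetric, of order $p\geq 2$. We identify a tensor $T$ with the homogeneous polynomial $T(x)=\sum T_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p}$ on $\dR^N$.

\paragraph{Moments and free cumulants.} Let $\cB_n$ be the set of connected rooted $p$-regular maps with $n$ unlabeled vertices. For $\BB\in\cB_n$, the number $\BB(T)$ is obtained by placing $T$ on each vertex, contracting along the edges and dividing by $N$. The {\em moments} of $T$ are
$$ m_n(T):=\sum_{\BB\in\cB_n}\BB(T),\qquad M_T(z):=1+\sum_{n\geq1}m_n(T)z^n .$$
For $p=2$ we have $m_n(T)=\frac1N\mathrm{Tr}\,T^n$. Let $g$ be a standard Gaussian vector of $\dR^N$, and write $\cum_n$ for the $n$-th classical cumulant. Wick's formula gives
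\begin{equation}\label{eq:wick}
m_n(T)=\frac{\cum_n(T(g))}{Np^{n-1}(n-1)!},\qquad\text{that is}\qquad M_T(z)=1+\frac pN\,z\partial_z\log\dE\,e^{zT(g)/p}
\end{equation}
as formal power series, see \cite{Gur} and \cite[Proposition 2.8]{JKM}. We only use the moments through \eqref{eq:wick}.

Following \cite{Bon}, the {\em free cumulants} $(\kappa_n)_{n\geq1}$ and the {\em $R$-transform} of a sequence $(m_n)_{n\geq1}$, with series $M=1+\sum m_nz^n$, are defined by
\begin{equation}\label{eq:MC}
M(z)=1+\sum_{n\geq1}\kappa_nz^nM(z)^{pn/2}\AND R(z)=\sum_{n\geq1}\kappa_nz^{n-1}.
\end{equation}
Thus $\kappa_1=m_1$ and $\kappa_2=m_2-\frac p2m_1^2$. The series $M$ is even if and only if the odd free cumulants vanish. By the implicit function theorem, $(m_n)$ is exponentially bounded if and only if $(\kappa_n)$ is. The convolution $\oplus_p$ is the addition of free cumulants.

\paragraph{Norm of a tensor.} The injective norm $\max_{|x|=1}|T(x)|$ is the largest modulus of an eigenvalue of $T$ with a real unit eigenvector. We rescale it as
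$$ \|T\|:=N^{\frac p2-1}\max_{|x|=1}|T(x)|=\frac1N\max_{|x|^2=N}|T(x)| .$$
For $p=2$ this is the operator norm. A sequence $(T_N)$ of tensors of order $p$, with $T_N$ of dimension $N$, is called {\em bounded} if $\sup_N\|T_N\|<\infty$. The Gaussian Wigner tensors of \cite{Gur,Bon} are almost surely bounded, see for instance \cite{ABC}. We denote by $\sigma$ a uniform vector on the sphere $\{|x|^2=N\}$, and we set
$$ \|T\|_\circ:=\frac1N\max_{|x|^2=N}|T(x)-\dE\,T(\sigma)|\leq2\|T\| .$$

\subsection{Main results}

\paragraph{Spectral radius.} The set $\cB_n$ has about $n^{(p/2-1)n}$ elements, up to exponential factors. Our first result says that this growth has no effect on the moments before the order $n\approx N$.

\begin{theorem}[Spectral radius formula]\label{thm:radius}
For every tensor $T$ of order $p\geq2$ and dimension $N\geq2$,
\begin{equation}\label{eq:radius}
\frac{\|T\|}{243\,p^3}\ \leq\ \max_{1\leq n\leq N}|m_n(T)|^{1/n}\ \leq\ 3(3p+3)^{p/2}\,\|T\| .
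\end{equation}
Moreover, for all $n\geq1$ and $N\geq1$,
\begin{equation}\label{eq:alln}
|m_n(T)|^{1/n}\leq p\,e^{1+\frac p2}\Big(1+\frac{pn}N\Big)^{\frac p2-1}\|T\| .
\end{equation}
\end{theorem}

In particular, the hypothesis of exponential boundedness made in \cite{Bon} holds for the limiting moments of every bounded sequence. For $p\geq3$, one cannot replace the first $N$ moments by the first $o(N)$ ones, see Remark \ref{rk:spike}. The lower bound in \eqref{eq:radius} rests on the known principle that high moments of a polynomial control its maximum \cite{Bar02,DM}. The main point is the upper bound.

\paragraph{The $R$-transform.} We define the spherical integral of $T$, and its $R$-transform in dimension $N$, by
$$ Z_T(z):=\dE\,e^{zT(\sigma)/p}\AND R^N_T(z):=\frac pN\,\frac{Z_T'(z)}{Z_T(z)}=\sum_{n\geq1}\kappa_n^N(T)z^{n-1}.$$
The entire function $Z_T$ is the partition function of the spherical $p$-spin model with couplings $T$. Let $r(T)$ be the smallest modulus of its zeros, which is also the radius of convergence of $R_T^N$.

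\begin{theorem}[First zero of the spherical integral]\label{thm:zero}
Let $p\geq2$ and $N\geq4$. For every tensor $T$ and every $n\geq2$,
\begin{equation}\label{eq:kappa}
0\leq\kappa_2^N(T)\leq2p\|T\|_\circ^2\AND|\kappa_n^N(T)|\leq p^2\,\kappa_2^N(T)\,\big(4ep\|T\|_\circ\big)^{n-2}.
\end{equation}
If $T$ is not constant on the sphere, then
$$ \frac1{4ep}\ \leq\ r(T)\,\|T\|_\circ\ \leq\ 36\,p\log(9p).$$
\end{theorem}

Zero-free discs independent of $N$ were known with high probability for Gaussian couplings \cite{BHLLR}, and for sums of local interactions on product spaces \cite{Bar24}. Theorem \ref{thm:zero} requires neither randomness nor locality. It implies the following extension to all orders of the theorem of Guionnet and Ma\"ida \cite{GM} at small parameter.

\begin{corollary}[Analytic $R$-transform]\label{cor:GM}
Let $p\geq 2$. Assume that $\|T_N\|\leq K$ for all $N$ and that $m_n(T_N)\to m_n$ for all $n$. Let $R$ be the $R$-transform of $(m_n)$. Then, locally uniformly on the complex disc $|z|<1/(8epK)$,
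$$ \frac pN\log Z_{T_N}(z)\longrightarrow\int_0^zR(w)\,dw .$$
\end{corollary}

\paragraph{The moment problem.} For matrices, the limiting moments satisfy infinitely many Hankel inequalities. The example of \cite{JKM} shows that one of them can fail for a tensor of order $3$. The next theorem determines which constraints remain.

\begin{theorem}[Moment problem in high order]\label{thm:moment}
Let $p\geq3$, and let $(m_n)_{n\geq1}$ be a real sequence with free cumulants $(\kappa_n)_{n\geq 1}$. There is a bounded sequence $(T_N)$ of tensors of order $p$ such that $m_n(T_N)\to m_n$ for all $n$ if and only if the three following conditions hold:
\begin{itemize}
\item[(i)] $(m_n)$ is exponentially bounded,
\item[(ii)] $m_n=0$ whenever $pn$ is odd,
\item[(iii)] either $m_2>\frac p2m_1^2$, or $\kappa_n=0$ for all $n\geq2$.
\end{itemize}
\end{theorem}

The second case in (iii) corresponds to the multiples of the identity tensor $N^{1-p/2}|x|^p$ if $p$ is even, and to the zero tensor if $p$ is odd. Our tensors are deterministic. The difficulty is to prescribe infinitely many moments exactly while the norm stays bounded.

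As examples, $M(z)=1+z^2$ and $M(z)=1+z^2/(1+z^2)$ are limits for every $p\geq3$. So is the moment series of every compactly supported symmetric probability measure. Dropping the bound on the norm gives the following.

\begin{corollary}\label{cor:unbounded}
Let $p\geq3$. A real sequence $(m_n)$ is the limit of the moments of a sequence $(T_N)$ of tensors of order $p$, not necessarily bounded, if and only if $m_2\geq\frac p2m_1^2$ and $m_n=0$ whenever $pn$ is odd.
\end{corollary}

\paragraph{Free convolution of tensors.} Let $p\geq 4$ be even, as $\oplus_p$ is considered for even orders in \cite{Bon}. For a tensor $T$ and $U\in SO(N)$, write $T\circ U$ for the tensor $x\mapsto T(Ux)$. It is noted in \cite{Bon} that $\delta_1\oplus_p\delta_{-1}$ has a negative second moment. By Corollary \ref{cor:unbounded}, neither $\delta_1$ nor $\delta_{-1}$ is a limit of tensors. One could therefore hope that $\oplus_p$ preserves positivity on the measures which are such limits. This is not so.

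\begin{corollary}\label{cor:conv}
Let $p\geq4$ be even, and let $U_N$ be Haar distributed on $SO(N)$.
\begin{itemize}
\item[(a)] Let $m$ and $m'$ be two sequences satisfying (i)--(iii). There are bounded sequences $(T_N)$ and $(T_N')$ with limiting moments $m$ and $m'$, and the moments of $T_N+T_N'\circ U_N$ converge almost surely to $m\oplus_pm'$.
\item[(b)] This applies to the moments $m$ of $\frac12(\delta_{-1}+\delta_1)$ and the moments $m'$ of the semicircular law of order $p$ with variance $b>0$. If $b$ is small enough, $m\oplus_pm'$ is not the moment sequence of a positive measure on $\dR$.
\end{itemize}
\end{corollary}

Hence the algebraic setting of \cite{Bon} is forced by the tensors themselves. Up to condition (iii), it is the exact domain of the tensorial free convolution of bounded sequences.

\subsection{Organization of the paper}
Section \ref{sec:radius} sets up a heat flow recursion for cumulants and proves Theorem \ref{thm:radius}. Section \ref{sec:R} runs the same recursion on the sphere and proves Theorem \ref{thm:zero} and Corollary \ref{cor:GM}. Section \ref{sec:moment} solves the moment problem. Section \ref{sec:conv} treats the convolution.

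\section{Moments and norm of a tensor}\label{sec:radius}

\subsection{Polynomials on the sphere}
Let $\dS$ be the unit sphere of $\dR^N$, $N\geq2$, with its uniform probability measure. A polynomial $h$ of degree at most $d$ restricts to each great circle as a trigonometric polynomial $q$ of degree at most $d$. Bernstein's inequality $\|q'\|_\infty\leq d\|q\|_\infty$, applied to $q$ and to $q'$, gives for the spherical gradient and Hessian
\begin{equation}\label{eq:bernstein}
\|\nabla h\|_\infty\leq d\,\|h\|_\infty\AND\max_{\dS}\|\Hess h\|_{\mathrm{op}}\leq d\,\|\nabla h\|_\infty .
\end{equation}
We also use Kellogg's inequality \cite{Kel}: if $h$ is real and homogeneous of degree $d$, then its full Euclidean gradient satisfies $\max_{\dS}|\nabla h|\leq d\max_{\dS}|h|$.

\begin{lemma}\label{lem:cap}
Let $f$ be a polynomial of degree at most $p$ on $\dS$ with $\max f=\|f\|_\infty$. Then $\dP(f\geq\|f\|_\infty/2)\geq(9p)^{-N}$.
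\end{lemma}
\begin{proof}
Consider the cap of Euclidean radius $1/(4p)$ around a maximizer. Its geodesic radius is at most $1/(2p)$, so $f\geq\|f\|_\infty/2$ on it by \eqref{eq:bernstein}. By the usual volume argument, $\dS$ is covered by at most $(1+8p)^N$ caps of this size.
\end{proof}

\subsection{Heat flow and cumulants}
Let $P_t=e^{t\Delta}$ be the heat semigroup of $\dR^N$ or of $\dS$. In both cases it preserves the finite-dimensional space of polynomials of degree at most $d$. Given a real polynomial $f$ of degree at most $p$, we define polynomials $V_n(t)$ by the formal identity
$$ V(t)=\sum_{n\geq1}z^nV_n(t):=\log\sum_{n\geq0}\frac{z^n}{n!}P_t(f^n).$$
Then $\deg V_n(t)\leq pn$, and $n!\,V_n(t)(x)$ is the $n$-th cumulant of $f$ under the heat kernel started at $x$. We have $V(0)=zf$ and $\partial_tV=\Delta V+\langle\nabla V,\nabla V\rangle$. Duhamel's formula gives $V_1(t)=P_tf$ and, for $n\geq2$,
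\begin{equation}\label{eq:duhamel}
V_n(t)=\int_0^tP_{t-s}\sum_{j=1}^{n-1}\langle\nabla V_j(s),\nabla V_{n-j}(s)\rangle\,ds .
\end{equation}
The use of this equation to bound connected expansions goes back to Brydges and Kennedy \cite{BK}. Here the recursion closes because, by the inequalities above, differentiating $V_j$ costs a factor $pj$ whatever the dimension.

The resulting bounds involve the numbers $\tau_n:=n^{n-1}/n!\leq e^{n-1}/n$. Their series $\tau(z)=\sum_{n\geq 1}\tau_nz^n$ solves $\tau=ze^\tau$, hence $z\tau'\tau=z\tau'-\tau$. This gives the first identity below, and the second one follows by the symmetry $j\leftrightarrow n-j$:
\begin{equation}\label{eq:tree}
\sum_{j=1}^{n-1}j\,\tau_j\tau_{n-j}=(n-1)\tau_n,\qquad\sum_{j=1}^{n-1}\tau_j\tau_{n-j}=\frac{2(n-1)}n\,\tau_n .
\end{equation}

\subsection{Spectral radius formula}
\begin{proof}[Proof of Theorem \ref{thm:radius}]
{\em Upper bound.} We work on $\dR^N$ with $f(x)=T(\sqrt Nx)/N$, so that $|f(x)|\leq\|T\||x|^p$. The heat kernel at time $t_*=1/(2N)$ started at $0$ is the law of $g/\sqrt N$. Hence \eqref{eq:wick} reads
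\begin{equation}\label{eq:mV}
m_n(T)=n\,(N/p)^{n-1}\,V_n(t_*)(0).
\end{equation}
By \eqref{eq:duhamel} and induction, $\deg V_j\leq d_j:=(p-2)j+2\leq pj$. Fix $n$, and set
$$a=1+pn/N\AND w(x)=(a+|x|^2)^{1/2}.$$

We need two properties of the weight $w$. First, if $h$ has degree at most $d$ and $|h|\leq w^d$, then
\begin{equation}\label{eq:w1}
|\nabla h|\leq d\,w^{d-1}.
\end{equation}
Indeed, let $\tilde h$ be the homogeneous polynomial of degree $d$ on $\dR^{1+N}$ with $\tilde h(\sqrt a,x)=h(x)$. It is bounded by $1$ on the unit sphere, and Kellogg's inequality applies to it. Second, for $2\leq d\leq pn$,
$$\Delta w^d=dNw^{d-2}+d(d-2)|x|^2w^{d-4}\leq d(N+d)\,w^d/a\leq dNw^d .$$
By Gr\"onwall's lemma,
\begin{equation}\label{eq:w2}
P_tw^d\leq e^{dNt}w^d .
\end{equation}

We claim that, for $1\leq j\leq n$,
\begin{equation}\label{eq:indG}
|V_j(t)|\leq\frac{\tau_j}j\,(2p^2t)^{j-1}\|T\|^je^{pjNt}\,w^{d_j}.
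\end{equation}
For $j=1$ this follows from \eqref{eq:w2}. Assume it for all indices smaller than $j$. Since $d_i+d_{j-i}-2=d_j$, we get from \eqref{eq:w1} and \eqref{eq:tree}
$$ \sum_{i=1}^{j-1}|\nabla V_i(s)||\nabla V_{j-i}(s)|\leq p^2\,\frac{2(j-1)}j\,\tau_j\,(2p^2s)^{j-2}\|T\|^je^{pjNs}\,w^{d_j}.$$
Inserting this in \eqref{eq:duhamel} and using \eqref{eq:w2} proves \eqref{eq:indG}. Now \eqref{eq:mV} gives
$$ |m_n(T)|\leq\tau_n\,p^{n-1}e^{pn/2}a^{(\frac p2-1)n+1}\|T\|^n .$$
As $\tau_n\leq e^{n-1}/n$ and $a\leq epn$, we obtain \eqref{eq:alln}. The upper bound in \eqref{eq:radius} follows by taking $n\leq N$.

{\em Lower bound.} Let $\lambda=\max_{j\leq N}|m_j(T)|^{1/j}$, and let $n$ be the even element of $\{N-1,N\}$, so that $n\geq N/2$. By \eqref{eq:wick},
$$ \dE\,T(g)^n=p^nn!\,[z^n]\exp\Big(\frac Np\sum_{j\geq1}\frac{m_j(T)}jz^j\Big)\leq p^nn!\,[z^n](1-\lambda z)^{-N/p}\leq\big((p+1)N\lambda\big)^n .$$
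We can write $g=\sqrt S\,\sigma$, where $S=|g|^2/N$ has mean $1$ and is independent of $\sigma$. By Jensen's inequality and Lemma \ref{lem:cap} applied to $T$ or $-T$,
$$ \dE\,T(g)^n\geq\dE\,T(\sigma)^n\geq(9p)^{-N}(N\|T\|/2)^n .$$
Therefore $\|T\|\leq2(p+1)(9p)^2\lambda\leq243p^3\lambda$.
\end{proof}

\begin{remark}\label{rk:spike}
The tensor $T(x)=N^{1-p/2}x_1^p$ has $\|T\|=1$. Its $n$-th moment is $N^{-1+(1-p/2)n}$ times that of $x^p$ in dimension $1$. By \eqref{eq:alln} in dimension $1$, we get $|m_n(T)|^{1/n}=\cO((n/N)^{p/2-1})$. So for $p\geq3$ the moments of order $o(N)$ do not control the norm.
\end{remark}

\section{The $R$-transform of a tensor}\label{sec:R}

\subsection{Cumulants on the sphere}
On the sphere we let the heat flow run for an infinite time, and we use the curvature to control it. Bernstein's inequality and curvature are also combined in \cite{LL}, for estimates of fixed low order on a cubic kernel.

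\begin{proposition}\label{prop:sphere}
Let $N\geq3$, let $f$ be a real polynomial of degree at most $p$ on $\dS$, and let $L=\|\nabla f\|_\infty$. For all $n\geq2$, under the uniform measure,
$$ |\cum_n(f)|\leq2\,n^{n-3}\Big(\frac{2pL}{N-2}\Big)^{n-2}\,\frac{\dE|\nabla f|^2}{N-2}.$$
\end{proposition}
\begin{proof}
The Ricci curvature of $\dS$ is $\rho=N-2$. The Bakry--\'Emery gradient estimate \cite[Section 3.2]{BGL} states that, for smooth $h$,
\begin{equation}\label{eq:BE}
|\nabla P_th|\leq e^{-\rho t}P_t|\nabla h| .
\end{equation}
Set $\vartheta(t)=(1-e^{-\rho t})/\rho$. We claim that, pointwise on $\dS$,
\begin{equation}\label{eq:indS}
|\nabla V_n(t)|\leq\tau_n\,\big(2pL\,\vartheta(t)\big)^{n-1}e^{-\rho t}P_t|\nabla f| .
\end{equation}
For $n=1$ this is \eqref{eq:BE}. Assume it for all indices smaller than $n$. Using \eqref{eq:bernstein}, the bound $P_s|\nabla f|\leq L$ and \eqref{eq:tree}, we find at time $s$
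\begin{align*}
\Big|\nabla\sum_{j=1}^{n-1}\langle\nabla V_j,\nabla V_{n-j}\rangle\Big|&=2\,\Big|\sum_{j=1}^{n-1}(\Hess V_j)\nabla V_{n-j}\Big|\leq2p\sum_{j=1}^{n-1}j\,\|\nabla V_j\|_\infty|\nabla V_{n-j}|\\
&\leq(n-1)\,\tau_n(2pL)^{n-1}\vartheta(s)^{n-2}e^{-2\rho s}P_s|\nabla f| .
\end{align*}
We take the gradient in \eqref{eq:duhamel} and apply \eqref{eq:BE}. Since $\int_0^t(n-1)\vartheta(s)^{n-2}e^{-\rho s}ds=\vartheta(t)^{n-1}$, we get \eqref{eq:indS}.

As $t\to\infty$, $V_n(t)$ tends uniformly to $\cum_n(f)/n!$. Taking the expectation in \eqref{eq:duhamel} thus gives
$$ \frac{\cum_n(f)}{n!}=\int_0^\infty\sum_{j=1}^{n-1}\dE\langle\nabla V_j(s),\nabla V_{n-j}(s)\rangle\,ds .$$
We bound the right side by \eqref{eq:indS}, \eqref{eq:tree} and $\dE(P_s|\nabla f|)^2\leq\dE|\nabla f|^2$. Since
$$\int_0^\infty\vartheta(s)^{n-2}e^{-2\rho s}ds=\int_0^{1/\rho}\vartheta^{n-2}(1-\rho\vartheta)\,d\vartheta=\frac{\rho^{1-n}}{n(n-1)},$$
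we obtain $|\cum_n(f)|/n!\leq2\tau_nn^{-2}(2pL)^{n-2}\rho^{1-n}\,\dE|\nabla f|^2$, as required.
\end{proof}

\subsection{First zero of the spherical integral}
\begin{proof}[Proof of Theorem \ref{thm:zero}]
Let $D=\|T\|_\circ$ and $f(x)=(T(\sqrt Nx)-\dE\,T(\sigma))/p$ on $\dS$. Then $\|f\|_\infty=ND/p$, so $L\leq ND$ by \eqref{eq:bernstein}. For $n\geq2$,
$$\kappa_n^N(T)=\frac pN\,\frac{\cum_n(f)}{(n-1)!}.$$
Since $N\leq2(N-2)$, Proposition \ref{prop:sphere} with $n=2$ gives the first part of \eqref{eq:kappa}. As $f$ is a sum of spherical harmonics of degree at most $p$,
$$\dE|\nabla f|^2\leq p(p+N-2)\,\Var f\leq p^2(N-2)\,\Var f .$$
Proposition \ref{prop:sphere} and the elementary bound $2n^{n-2}/n!\leq e^{n-2}$ then give the second part of \eqref{eq:kappa}. Hence the Taylor series of $\log Z_T$ converges for $|z|<1/(4epD)$. Its exponential is $Z_T$, which therefore has no zero in this disc.

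Conversely, assume that $Z_T$ has no zero in $|z|<r$. The function $F(z)=\frac pN\log\dE\,e^{zf}$ is holomorphic there, with $F(0)=F'(0)=0$ and $\mathrm{Re}\,F\leq rD$. By Carath\'eodory's inequality, its $n$-th Taylor coefficient has modulus at most $2rD/r^n$. Hence
$$|F(\pm r/9)|\leq2rD\sum_{n\geq2}9^{-n}=rD/36 .$$
For one of the two signs, Lemma \ref{lem:cap} gives $F(\pm r/9)\geq rD/18-p\log(9p)$. Thus $rD\leq36p\log(9p)$.
\end{proof}

\subsection{Moment-cumulant formula in finite dimension}

\begin{lemma}\label{lem:link}
For fixed $p$ and $n$, the number $\kappa_n^N(T)$ is a polynomial in $m_1(T),\ldots,m_n(T)$ and $1/N$, whose coefficients depend neither on $T$ nor on $N$. At $1/N=0$, this polynomial is the free cumulant $\kappa_n$ defined by \eqref{eq:MC}.
\end{lemma}
\begin{proof}
Write again $g=\sqrt S\,\sigma$. For integers $k\geq0$, consider the formal series
$$Z_k(z)=\dE\big[S^ke^{zT(g)/p}\big]=\dE\big[S^kZ_T(zS^{p/2})\big]\AND M_k=Z_k/Z_0 .$$
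For $a\geq0$ we have $\dE S^{a+1}=(1+2a/N)\,\dE S^a$. Hence $Z_{k+1}=(1+\frac{2k}N+\frac pNz\partial_z)Z_k$. With \eqref{eq:wick}, this gives $M_0=1$ and
\begin{equation}\label{eq:Mk}
M_{k+1}=M_TM_k+\frac1N(2k+pz\partial_z)M_k .
\end{equation}
Next, we substitute $w=zS^{p/2}$ in $\frac pNwZ_T'(w)=\sum_n\kappa_n^N(T)w^nZ_T(w)$, take the expectation and divide by $Z_0$. We get
\begin{equation}\label{eq:MCN}
M_T(z)=1+\sum_{n\geq1}\kappa_n^N(T)\,z^nM_{pn/2}(z).
\end{equation}
Only the terms with $pn$ even are present: the other $\kappa_n^N(T)$ vanish by the symmetry $\sigma\to-\sigma$, and so do the corresponding moments. By \eqref{eq:Mk}, the coefficients of $M_k$ are polynomials in the moments and in $1/N$, and they reduce to those of $M_T^k$ at $1/N=0$. Since $M_k(0)=1$, the system \eqref{eq:MCN} is unitriangular in the $\kappa_n^N(T)$, and it reduces to \eqref{eq:MC}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GM}]
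By Lemma \ref{lem:link}, $\kappa_n^N(T_N)\to\kappa_n$ for all $n$. As $\|T_N\|_\circ\leq2K$, the bounds \eqref{eq:kappa} allow us to apply dominated convergence to $\sum_n\kappa_n^N(T_N)z^n/n$.
\end{proof}

\section{The moment problem in high order}\label{sec:moment}

\subsection{Reduction to the orders three and four}
The core of Theorem \ref{thm:moment} is the following statement.

\begin{proposition}\label{prop:real}
Let $p\in\{3,4\}$. Let $W(z)=\sum_{n\geq2}W_nz^n$ be a real power series with positive radius of convergence and $W_2>0$, which is even if $p=3$. There is a bounded sequence $(T_N)$ of order $p$ such that $M_{T_N}\to1+pW$ coefficientwise.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Assume that $(m_n)$ is the limit of the moments of a bounded sequence. Condition (i) follows from Theorem \ref{thm:radius}, and (ii) from the symmetry $g\to-g$. By Lemma \ref{lem:link} and \eqref{eq:kappa}, we have $\kappa_2\geq0$ and $|\kappa_n|\leq p^2\kappa_2C^{n-2}$ for some $C$ and all $n\geq2$. This gives (iii).

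Conversely, assume (i)--(iii), and let $p_0\in\{3,4\}$ have the parity of $p$. There is a bounded sequence $(T_N^0)$ of order $p_0$ whose limiting free cumulants, for the order $p_0$, are $0,\frac{p_0}p\kappa_2,\frac{p_0}p\kappa_3,\ldots$ Indeed, we use Proposition \ref{prop:real} if $\kappa_2>0$, and we take $T_N^0=0$ otherwise. Set
$$ T_N(x)=\frac p{p_0}\,T_N^0(x)\Big(\frac{|x|^2}N\Big)^{\frac{p-p_0}2}+\kappa_1N\Big(\frac{|x|^2}N\Big)^{\frac p2}.$$
The last term is zero if $p$ is odd, so this is a bounded sequence of tensors of order $p$. We have $Z_{T_N}(z)=e^{z\kappa_1N/p}Z_{T_N^0}(z)$, hence $R^N_{T_N}=\kappa_1+\frac p{p_0}R^N_{T_N^0}$. Each moment of $T_N$ and $T_N^0$ is bounded in $N$ by Theorem \ref{thm:radius}. By Lemma \ref{lem:link}, the free cumulants of $T_N$ tend to $(\kappa_n)$, and so its moments tend to $(m_n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbounded}]
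The conditions are necessary by symmetry, Lemma \ref{lem:link} and $\kappa_2^N\geq0$. Conversely, for $j\geq 2$, replace $m_2$ by $m_2+1/j$ and $m_n$ by $0$ for $n>j$. The new sequence satisfies (i)--(iii). We conclude by Theorem \ref{thm:moment} and a diagonal argument in $j$.
\end{proof}

The rest of this section proves Proposition \ref{prop:real}. The idea is that $(1-s\omega+\omega^2)^{-1}$ is the generating function of the orthogonal polynomials of the semicircle law. Its integral against a small perturbation $\nu(ds)$ of that law is therefore an arbitrary small analytic perturbation of $1$. We build a tensor in which a diagonal matrix with spectral law $\nu$ contributes through nearly this kernel, and then we solve for $\nu$.

\subsection{Mean-field tensors}
We use three kinds of functions of $x\in\dR^N$, called {\em fields}. Each kind comes with a function $\Lambda$.
\begin{itemize}
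\item[-] A {\em linear field} is $x_i/\sqrt N$ for some index $i$. Here $\Lambda(\theta)=\theta^2/2$.
\item[-] A {\em block} of size $\gamma>0$ is a set $I$ of $\lfloor\gamma N\rfloor$ indices. It carries the field $\frac1{\gamma N}\sum_{j\in I}x_j^2$, and $\Lambda(\theta)=-\frac\gamma2\log(1-2\theta/\gamma)$.
\item[-] Let $\nu$ be a compactly supported probability measure on $\dR$. A {\em $\nu$-block} is a block with uniformly bounded real numbers $(s_j)_{j\in I}$ whose empirical law tends to $\nu$. It carries the two fields $\frac1{\gamma N}\sum_{j\in I}x_j^2$ and $\frac1{\gamma N}\sum_{j\in I}s_jx_j^2$, and
$$\Lambda(\theta,\theta')=-\frac\gamma2\int\log\big(1-2(\theta+s\theta')/\gamma\big)\,\nu(ds).$$
\end{itemize}
Linear fields have weight $1$ and the other ones have weight $2$. A {\em model} consists of finitely many of these objects, on disjoint sets of indices and with total block size less than $1$, together with a real polynomial $f$ in their fields $y=(y_1,\ldots,y_d)$, homogeneous of weight $p$. It defines, for large $N$, the tensor
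$$T_N(x):=pNf(y(x)).$$
We take $T_N=0$ for the remaining $N$. The fields are bounded on $\{|x|^2=N\}$ uniformly in $N$, so the sequence $(T_N)$ is bounded.

Let $\Lambda(\theta_1,\ldots,\theta_d)$ be the sum of the functions above. It is the coefficientwise limit of
$$\Lambda_N(\theta):=\frac1N\log\dE\,e^{N\langle\theta,y(g)\rangle}.$$
The equation
\begin{equation}\label{eq:mf}
y=\nabla\Lambda\big(z\nabla f(y)\big)
\end{equation}
determines recursively a unique formal power series $y(z)$, called the {\em solution} of the model. It converges near $0$ by the implicit function theorem.

\begin{lemma}\label{lem:mf}
For any model, $M_{T_N}(z)\to1+pzf(y(z))$ coefficientwise.
\end{lemma}
\begin{proof}
For a polynomial $P$ in $y=y(g)$, define the formal series $E_N(P)=\dE[Pe^{Nzf}]/\dE[e^{Nzf}]$. By \eqref{eq:wick}, $M_{T_N}=1+pzE_N(f)$. For every polynomial $\Phi$,
$$\dE[y_i\Phi(y)]=\dE\big[(\partial_i\Lambda_N)(\nabla/N)\,\Phi(y)\big],$$
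as one sees by expanding in $\theta$ the same identity for $\Phi=e^{N\langle\theta,y\rangle}$. We apply this to each coefficient of $Pe^{Nzf}$ and get
$$E_N(y_iP)=E_N\big((\partial_i\Lambda_N)(z\nabla f+\nabla/N)\,P\big).$$
The coefficient of $z^n$ on the right is a finite linear combination, with convergent coefficients, of numbers $[z^j]E_N(Q)$. Here $Q$ is a monomial, and either $j<n$, or $j=n$ and $\deg Q\leq\deg P$. By induction on $n$ and then on the degree, $E_N$ has a coefficientwise limit $E$. It satisfies
$$E(1)=1\AND E(y_iP)=E\big(\partial_i\Lambda(z\nabla f)\,P\big).$$
By the same induction, these relations determine $E$. They are satisfied by $P\mapsto P(y(z))$, which proves the lemma.
\end{proof}

\subsection{Matching the first moments}
From now on $W$ is as in Proposition \ref{prop:real}. We set $k=1$ if $p=4$ and $k=2$ if $p=3$.

\begin{lemma}\label{lem:first}
There is a model $(\Lambda_0,f_0)$ with total block size at most $1/2$, containing a block with field $a$, and there are two real linear forms $u(y),v(y)$ of weight $p-2$, such that the solution $y_0(z)$ satisfies
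$$ zf_0(y_0)=W(z)+\cO(z^{4k-1}),\qquad zu(y_0)=z^k+\cO(z^{k+1}),\qquad zv(y_0)=z^{2k}+\cO(z^{2k+1}).$$
\end{lemma}
\begin{proof}
Let $p=4$. Take two blocks of size $1/4$ with fields $a,b$, and $f_0=c(a^2-b^2)$ with $c=\sqrt{W_2}/8$. Equation \eqref{eq:mf} reads $a=(1-16cza)^{-1}$ and $b=(1+16czb)^{-1}$. Hence $zf_0=64c^2z^2+\cO(z^3)$, and we take $u=a$ and $v=(a-b)/(32c)$.

Let $p=3$. As in the example of \cite{JKM}, we couple a linear field to a block and add its cube. For real parameters $r,s,c$, take two linear fields $\xi,\eta$, two blocks with fields $a,b$ and sizes $\gamma_1=1/4$ and $\gamma_2=1/(4+4r^2)$, and
$$ f_0=\tfrac12\,\xi\,(\gamma_1sa+\gamma_2rb)+c\,\xi^3+\xi^2\eta .$$
Set $\ell_j=(\gamma_1s^j+\gamma_2r^j)/2$. Equation \eqref{eq:mf} gives $a=(1-sz\xi)^{-1}$, $b=(1-rz\xi)^{-1}$, $\eta=z\xi^2$ and
$$ \xi=z\Big(\sum_{j\geq1}\ell_j(z\xi)^{j-1}+3c\,\xi^2+2z\xi^3\Big),\qquad zf_0=\sum_{j\geq1}\ell_j(z\xi)^j+cz\xi^3+z^2\xi^4 .$$
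Expanding, we find $\xi=\ell_1z+\cO(z^3)$ and, for some universal polynomial $Q$,
$$ zf_0=\ell_1^2z^2+(2\ell_1^2\ell_2+4c\,\ell_1^3)z^4+\big(2\ell_1^3\ell_3+Q(\ell_1,\ell_2,c)\big)z^6+\cO(z^8).$$
For each $r\in\dR$, choose $s$ such that $\ell_1=\sqrt{W_2}$, and then $c$ such that the coefficient of $z^4$ is $W_4$. Since $\gamma_2r$ and $\gamma_2r^2$ are bounded, $s$, $\ell_2$ and $c$ are bounded continuous functions of $r$. On the other hand, $\ell_3$ is continuous and tends to $\pm\infty$ as $r\to\pm\infty$. So the coefficient of $z^6$ equals $W_6$ for some $r$. We take $u=\xi/\ell_1$ and $v=\eta/\ell_1^2$.
\end{proof}

\subsection{Perturbations of the semicircle}
The next lemma is due to Bercovici and Voiculescu \cite{BV}. We include its short proof.

\begin{lemma}\label{lem:BV}
There is $\delta>0$ with the following property. Let $\varphi$ be holomorphic on $|\theta|<2$, real on the real axis, with $|\varphi(\theta)-\theta|\leq\delta$. Then there is a compactly supported probability measure $\nu$ on $\dR$ such that, for all small $\theta\neq0$,
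$$\int\frac{\nu(ds)}{\theta^{-1}+\varphi(\theta)-s}=\theta .$$
\end{lemma}
\begin{proof}
Let $K(\theta)=\theta^{-1}+\varphi(\theta)$. We have $\mathrm{Im}\,K(\theta)=q(\theta)\,\mathrm{Im}\,\theta$ for the real function
$$q(\theta)=-|\theta|^{-2}+\int_0^1\varphi'\big(\bar\theta+t(\theta-\bar\theta)\big)\,dt .$$
On $|\theta|\leq3/2$, the integral is $1+\cO(\delta)$ and its gradient is $\cO(\delta)$. So for small $\delta$, along each radius of this disc, $q$ has a positive derivative and goes from $-\infty$ to a positive value. The part $\Omega$ of the disc where $q<0$, including $0$, is thus bounded by a smooth Jordan curve. The function $K$ maps this curve into a compact real interval $J$.

Now $K$ has one simple pole in $\Omega$. By the argument principle, it takes each value $\lambda\notin J$ exactly once in $\Omega$, at a point $G(\lambda)$. The function $G$ is holomorphic on $\dC\setminus J$ and real on $\dR\setminus J$. It maps the upper half-plane to the lower one, and $G(\lambda)\sim1/\lambda$ at infinity. By Nevanlinna's theorem, it is the Cauchy transform of a probability measure on $J$.
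\end{proof}

\subsection{Matching all the moments}
\begin{proof}[Proof of Proposition \ref{prop:real}]
Let $\eps>0$ be small. It will be fixed at the end and does not depend on $N$. To the model of Lemma \ref{lem:first}, whose fields we still denote by $y$, we add a $\nu$-block of size
$$\gamma=\eps^{4k-3/2},$$
with fields $X_0=\frac1{\gamma N}\sum x_j^2$ and $X_1=\frac1{\gamma N}\sum s_jx_j^2$. For real parameters $\alpha,\beta$, we set
$$ f=f_0(y)+\Pi,\qquad\Pi=\frac\gamma2\Big(\eps^{-k}u(y)(X_1+\alpha a)-\eps^{-2k}v(y)(X_0-\beta a)\Big).$$
This polynomial has weight $p$. With $A=z\eps^{-k}u(y)$ and $B=z\eps^{-2k}v(y)$, equation \eqref{eq:mf} becomes
\begin{gather}
y=\nabla\Lambda_0\big(z\nabla f_0(y)+z\nabla_y\Pi\big),\label{eq:y}\\
X_0=\int\frac{\nu(ds)}{1+B-sA},\qquad X_1=\int\frac{s\,\nu(ds)}{1+B-sA}.\label{eq:X}
\end{gather}
By Lemma \ref{lem:mf}, it suffices to choose $\eps,\alpha,\beta,\nu$ so that the solution satisfies $zf=W$. We first treat $X_0,X_1$ as unknown functions, and we construct $\nu$ afterwards.

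\paragraph{Step 1: the unknowns.} Let $\omega=(z/\eps)^k$, and let $\cH$ be the Banach algebra of bounded holomorphic functions on $|\omega|<3$. Our unknown is
$$\zeta=(X_0,X_1,\alpha,\beta)\in\cH^2\times\dC^2,$$
in the unit ball around $\zeta_0=(1,\omega,0,\frac12)$. All the estimates below are uniform in such $\zeta$ and in $|\omega|<3$. Note that $|z|\leq3\eps$.

As a polynomial in $y$, $z\Pi$ has coefficients $\cO(\gamma\eps^{1-2k})=\cO(\eps^{2k-1/2})$. For small $\eps$, the right side of \eqref{eq:y} is therefore a contraction of the closed complex unit ball around $y_0(0)$. Let $y$ be its fixed point. It is holomorphic in $z$ and $\zeta$.

If $p=3$, then $f$ is odd and $\Lambda_0$ is even in the variables attached to the linear fields. By uniqueness, the change $z\to-z$ reverses the sign of the linear fields and fixes the other ones. So for both values of $p$, the functions $A$, $B$, $zf$ and $W$ depend on $z$ only through $\omega$. They belong to $\cH$ and vanish at $\omega=0$. We can thus define a holomorphic map with values in $\cH^2$ by
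$$ \Psi_\eps(\zeta):=\Big((1+B)X_0-AX_1-1,\ \ \frac{2\,(zf-W)}{k\gamma\,\omega}\Big).$$

\paragraph{Step 2: the limit of $\Psi_\eps$.} For small $(z,h)$, let $Y(z,h)$ be the holomorphic solution near $y_0(0)$ of
$$Y=\nabla\Lambda_0\big(z\nabla f_0(Y)+h\big).$$
It does not depend on $\eps$. We have $y_0(z)=Y(z,0)$ and $y=Y(z,h)$, where
$$ h=z\nabla_y\Pi=\frac\gamma2\Big(z\eps^{-k}(X_1+\alpha a)\nabla u-z\eps^{-2k}(X_0-\beta a)\nabla v+(\alpha A+\beta B)\nabla a\Big).$$
By Step 1, $h=\cO(\eps^{2k-1/2})$. Hence $y=y_0(z)+\cO(\eps^{2k-1/2})$, and Lemma \ref{lem:first} gives
\begin{equation}\label{eq:AB}
a=1+\cO(\eps),\qquad A=\omega+\cO(\eps),\qquad B=\omega^2+\cO(\eps^{1/2}).
\end{equation}
It follows that
\begin{equation}\label{eq:Pi}
z\Pi=\frac\gamma2\Big(\omega(X_1+\alpha)-\omega^2(X_0-\beta)+\cO(\eps^{1/2})\Big).
\end{equation}

We now expand $f_0(y)$ in $h$. Let $\Sigma$ and $H$ be the Hessian matrices of $\Lambda_0$ and $f_0$ at the points where they are evaluated. Differentiating the equation for $Y$ gives
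$$D_hY=(I-z\Sigma H)^{-1}\Sigma\AND\partial_zY=(D_hY)\nabla f_0(Y).$$
The matrix $D_hY$ is symmetric, so $\nabla_h[f_0(Y)]=\partial_zY$. Writing $\langle\cdot,\cdot\rangle$ for the bilinear pairing, we obtain
$$ zf_0(y)=zf_0(y_0)+\langle h,z\,\partial_zy_0\rangle+\cO(\eps|h|^2)=W+\langle h,z\,\partial_zy_0\rangle+\cO(\eps^{4k-1}).$$
Here $\eps^{4k-1}=\gamma\eps^{1/2}$. Moreover $z\,\partial_zy_0=\cO(\eps)$, and Lemma \ref{lem:first} gives
$$z^2\partial_zu(y_0)=(k-1)z^k+\cO(z^{k+1}),\qquad z^2\partial_zv(y_0)=(2k-1)z^{2k}+\cO(z^{2k+1}).$$
With the formula for $h$ and \eqref{eq:AB}, this yields
\begin{equation}\label{eq:f0}
zf_0(y)-W=\frac\gamma2\Big((k-1)\,\omega(X_1+\alpha)-(2k-1)\,\omega^2(X_0-\beta)+\cO(\eps^{1/2})\Big).
\end{equation}
We add \eqref{eq:Pi} and \eqref{eq:f0}. The total error vanishes at $\omega=0$, so by the Schwarz lemma we can divide it by $\omega$. We get $\Psi_\eps=\Psi_0+\cO(\eps^{1/2})$ in $\cH^2$, where
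$$ \Psi_0(\zeta)=\Big((1+\omega^2)X_0-\omega X_1-1,\ \ X_1+\alpha-2\omega(X_0-\beta)\Big).$$

\paragraph{Step 3: solving $\Psi_\eps=0$.} The map $\Psi_0$ is affine and $\Psi_0(\zeta_0)=0$. Its linear part $\cL:\cH^2\times\dC^2\to\cH^2$ is an isomorphism. Indeed, eliminating $X_1$ from $\cL\zeta=(r_1,r_2)$ leaves
$$ (1-\omega^2)X_0+\alpha\omega+2\beta\omega^2=r_1+\omega r_2 .$$
The values at $\omega=\pm1$ determine $\alpha$ and $\beta$. Division by $1-\omega^2$ then gives a unique $X_0\in\cH$.

By Cauchy's estimate, $\Psi_\eps-\Psi_0$ is $\cO(\eps^{1/2})$-Lipschitz on the closed ball of radius $1/2$ around $\zeta_0$. For small $\eps$, the map
$$\zeta\mapsto\zeta_0-\cL^{-1}(\Psi_\eps-\Psi_0)(\zeta)$$
is thus a contraction of this ball. It preserves the closed subset where $\alpha$, $\beta$ and the Taylor coefficients of $X_0,X_1$ are real. Its fixed point $\zeta=\zeta_0+\cO(\eps^{1/2})$ lies in this subset and solves $\Psi_\eps(\zeta)=0$. That is,
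\begin{equation}\label{eq:solved}
(1+B)X_0-AX_1=1\AND zf=W .
\end{equation}

\paragraph{Step 4: the measure $\nu$.} The function $\theta(\omega)=AX_0$ vanishes at $0$ and equals $\omega+\cO(\eps^{1/2})$ on $|\omega|<3$. By Rouch\'e's theorem, it has a holomorphic inverse $\omega(\theta)=\theta+\cO(\eps^{1/2})$ on $|\theta|<2$. The function
$$\varphi(\theta):=\frac{X_1}{X_0}\big(\omega(\theta)\big)=\theta+\cO(\eps^{1/2})$$
is real on the real axis. We now fix $\eps$ small enough for the previous steps, for $\gamma<1/2$, and for Lemma \ref{lem:BV} to apply to $\varphi$. Let $\nu$ be the measure given by that lemma.

By \eqref{eq:solved}, $\theta^{-1}+\varphi(\theta)=(1+B)/A$. So for small $z\neq0$,
$$\int\frac{A\,\nu(ds)}{1+B-sA}=\theta=AX_0,$$
which is the first equation in \eqref{eq:X}. The second one follows, since
$$A\int\frac{s\,\nu(ds)}{1+B-sA}=(1+B)X_0-1=AX_1 .$$
Hence the power series $(y,X_0,X_1)$ satisfy \eqref{eq:y} and \eqref{eq:X}. By uniqueness, they are the solution of the model with parameters $\eps,\alpha,\beta,\nu$. As $zf=W$, Lemma \ref{lem:mf} completes the proof.
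\end{proof}

\section{Tensorial free convolution}\label{sec:conv}
In this section $p$ is even.

\subsection{Sums of rotated tensors}
That $\oplus_p$ describes randomly rotated sums is the content of the asymptotic freeness theorem of \cite{BB} combined with \cite{Bon}. For bounded sequences, Theorem \ref{thm:zero} gives a short analytic proof, along the lines followed for matrices in \cite{GM}.

\begin{proposition}\label{prop:sum}
Let $(T_N)$ and $(T_N')$ be bounded sequences of even order $p$, with limiting moments $m$ and $m'$. Let $U_N$ be Haar distributed on $SO(N)$. Then the moments of $T_N+T_N'\circ U_N$ converge almost surely to $m\oplus_pm'$.
\end{proposition}
\begin{proof}
Let $K$ bound all the norms, let $N\geq4$, and fix a real $z$ with $|z|\leq1/(8pK)$. For $x\in\dS$ and $U\in SO(N)$, set
$$h_U(x)=\frac zp\Big(T_N(\sqrt Nx)+T_N'(\sqrt NUx)\Big)\AND\Phi(U)=\log\dE\,e^{h_U}=\log Z_{T_N+T_N'\circ U}(z).$$
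By \eqref{eq:bernstein}, $\|\Hess h_U\|_{\mathrm{op}}\leq N/4$. The probability measure $\mu_U\propto e^{h_U}$ on $\dS$ thus has Bakry--\'Emery curvature at least $N-2-N/4\geq N/4$. It satisfies a Poincar\'e inequality with constant $4/N$, see \cite[Section 4.8]{BGL}. It is also centered, because $p$ is even. Hence $\int|Xx|^2d\mu_U\leq4\|X\|_{\mathrm{HS}}^2/N$ for every matrix $X$.

The second term of $h_U$ has a spherical gradient of norm at most $N$. So for antisymmetric $X$, the derivative of $t\mapsto\Phi(Ue^{tX})$ has modulus at most $2\sqrt N\|X\|_{\mathrm{HS}}$. For the Hilbert--Schmidt metric, $SO(N)$ has Ricci curvature $(N-2)/4$. Concentration of measure \cite[Section 4.4]{AGZ} then gives, for all real $\lambda$,
$$\dE\,e^{\lambda(\Phi(U_N)-\dE\Phi(U_N))}\leq e^{16\lambda^2}.$$
By Fubini's theorem, $\dE\,e^{\Phi(U_N)}=Z_{T_N}(z)Z_{T_N'}(z)$. The case $\lambda=1$ and Jensen's inequality show that the logarithm of this product is within $16$ of $\dE\Phi(U_N)$. By the Borel--Cantelli lemma, almost surely,
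$$\frac1N\Big(\log Z_{T_N+T_N'\circ U_N}(z)-\log Z_{T_N}(z)-\log Z_{T_N'}(z)\Big)\longrightarrow0$$
for all small rational $z$. By Theorem \ref{thm:zero}, these functions are holomorphic and uniformly bounded on a fixed disc. By Vitali's theorem, their Taylor coefficients tend to $0$. We conclude with Lemma \ref{lem:link}, the moments being bounded by Theorem \ref{thm:radius}.
\end{proof}

\subsection{Loss of positivity}
\begin{proof}[Proof of Corollary \ref{cor:conv}]
Part (a) follows from Theorem \ref{thm:moment} and Proposition \ref{prop:sum}.

For (b), recall from \cite{Bon} that the semicircular law of order $p$ and variance $b$ is the compactly supported probability measure with free cumulants $b\mathbf 1_{n=2}$. Both laws in (b) are symmetric with positive variance, so they satisfy (i)--(iii). We use the variable $w=z^2$, and we write $M_b(w)$ for the moment series of $m\oplus_pm'$. Then $M_0=(1-w)^{-1}$. By \eqref{eq:MC}, there is a series $C$ independent of $b$ such that
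$$M_b=C(wM_b^p)+b\,wM_b^p .$$
The coefficients of $M_b$ are polynomials in $b$. We differentiate this identity in $b$ and in $w$ at $b=0$, and we eliminate $C'$. This gives
$$\partial_bM_b\big|_{b=0}=wM_0^{p-1}(M_0+pwM_0')=\frac w{(1-w)^p}+\frac{pw^2}{(1-w)^{p+1}}.$$
Set $t=w/(1-w)$, and define polynomials $e_j(b)$ by $(1-w)M_b=\sum_{j\geq0}e_j(b)t^j$. Then $e_j(0)=0$ for $j\geq1$, and
$$\sum_{j\geq0}e_j'(0)\,t^j=t(1+pt)(1+t)^{p-2}.$$
This polynomial has degree $p<2p-2$. Hence, as $b\to0$,
$$e_2=\cO(b),\qquad e_p=pb+\cO(b^2),\qquad e_{2p-2}=\cO(b^2).$$
If $m\oplus_pm'$ were the moment sequence of a positive measure $\mu$, we would have $e_j=\int(\lambda^2-1)^j\mu(d\lambda)$. The Cauchy--Schwarz inequality would give $e_p^2\leq e_2\,e_{2p-2}$, which is false for small $b>0$.
\end{proof}

We end with a question. The tensors built in Section \ref{sec:moment} have large partial traces, and our construction relies on them. We do not know which sequences are limits of the moments of bounded traceless tensors.

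\end{document}
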